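# A Short Proof of Region Stability and Tracking Error Bounds for Contractive NUM Iterations over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed algorithm for network utility maximization (NUM) must follow an optimum that moves with the wireless channel. For the primal-dual scaled gradient algorithm (PDSGA) with contraction modulus $\beta<1$ over a finite-state Markov channel, Chen, Lau and Cheng gave steady-state bounds of order $\overline T/\overline N$ on the tracking errors and on the probability of lying outside a limit region of positive radius. Here $\overline T$ is the update period and $\overline N$ is the average sojourn time. We give a short proof of both theorems under the same contraction condition. One inequality relates the errors at consecutive updates. Its expectation yields region stability and the expected error, and the expectation of its square yields the mean-square error. The proof uses neither sojourn-time distributions nor sums of random products, and all constants are explicit. An example shows that the constant in the original mean-square order estimate cannot be independent of both $\beta$ and $\overline T$.**

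## I. Introduction

Network utility maximization (NUM) formulates resource allocation as a concave program, which the nodes solve by exchanging messages and updating primal and dual variables. Over a fading channel, the program changes while it is being solved. Chen, Lau and Cheng [1] studied this situation for the primal-dual scaled gradient algorithm (PDSGA), with the channel modeled as a finite-state Markov chain (FSMC). Under a contraction condition, they bounded the probability that the iterate lies outside a limit region [1, Theorem 1], as well as the expected-absolute-error (EAE) and the mean-square-error (MSE) [1, Theorem 2]. Their argument cuts time at the jumps of the channel and expands the error as a sum of random products. It then evaluates the first two moments of this sum from the law of the sojourn times. This suggests three questions.

- **How much of the channel model is needed?** The number of updates within a sojourn is random and may be zero, which makes it awkward to handle when the update period exceeds one slot.
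- **Must the error recursion be solved?** The theorems concern only the steady state, whereas the expansion follows the contribution of every past jump.
- **Which constants do the order estimates contain?** They matter when the contraction modulus is close to one.

The closest earlier work, besides [1], is that of Cheng and Lau [2], who obtained the corresponding bounds for a power control game with one update per slot. Comparing consecutive errors through a contraction and the triangle inequality is standard in time-varying optimization; see Popkov [3], Simonetto [4, Theorem 3.1], and Bernstein and Dall'Anese [5, Theorem 1]. We borrow this step. The steady-state bounds of [4], [5] use the worst-case displacement of the target, and so do not improve when jumps become rare. Taking moments on both sides of a random affine recursion is also classical [6]. Vlaski, Rizk and Sayed [7] use a mean-square recursion for targets that follow a random walk. For drift with nonzero mean, they remove the cross term by Jensen's inequality. Over slowly fading channels, that step would lose a factor of order $1/(1-\beta)$ against the MSE expression of [1].

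In this paper, we cut time at the updates, which are deterministic, and record only whether the channel has moved since the last one. By a union bound, this event has probability at most $\overline T/\overline N$ given the past. Under the contraction condition, each steady-state moment then satisfies one linear inequality, and both theorems follow. The complete proof, including the contraction estimate, is in Appendices A–C and uses no result of [1].

Section II specifies the model, and Section III states the two theorems. Section IV, which is not needed for their proof, examines the constants and the contraction condition. Section V concludes.

*Notations*: $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces. $[\mathbf a]^+$ is the componentwise positive part of $\mathbf a$, and $\mathbf I$ is the identity matrix.

## II. System Model

This section recalls the setting of [1] and isolates the two assumptions that we use.

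### A. Network Utility Maximization Problem

At slot $t=0,1,\dots$, the channel state $\mathbf h(t)$ belongs to $\{\mathbf h^{(1)},\dots,\mathbf h^{(Q)}\}$. The network seeks to maximize $\sum_k f_k(\mathbf x_k;\mathbf h(t))$ over $\mathbf x\in\mathbb R_+^M$, subject to $N_c$ constraints $\mathbf g(\mathbf x;\mathbf h(t))\succeq\mathbf 0$. All these functions are concave and twice differentiable. For $\mathbf y=(\mathbf x,\boldsymbol\lambda)\in\mathbb R_+^{M+N_c}$, the Lagrangian and the primal-dual search direction are

$$
\mathcal L(\mathbf y;\mathbf h)=\sum_k f_k(\mathbf x_k;\mathbf h)+\boldsymbol\lambda^T\mathbf g(\mathbf x;\mathbf h),
\qquad
\nabla\mathcal L=\begin{bmatrix}\nabla_{\mathbf x}\mathcal L\\-\nabla_{\boldsymbol\lambda}\mathcal L\end{bmatrix}.
$$

We write $\nabla^2\mathcal L$ for the Jacobian of $\nabla\mathcal L$ with respect to $\mathbf y$.

### B. Channel Model

Let $\mathcal F_t$ denote the history $\mathbf h(0),\dots,\mathbf h(t)$. The law of $\mathbf h(0)$ is arbitrary, and in particular may be stationary.

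- **(A1)** For every $t$, $\ \Pr\{\mathbf h(t+1)\ne\mathbf h(t)\mid\mathcal F_t\}\le 1/\overline N$.

In the FSMC of [1], the states of $L$ links perform independent walks on cycles. Each stays in place with probability $\nu=1-2\varepsilon$ and moves to each neighbor with probability $\varepsilon$. Hence (A1) holds with the average sojourn time $\overline N=1/(1-\nu^L)$. Since $\nu^{L^2}\le\nu^L$, it also holds with the value $\overline N=1/(1-\nu^{L^2})$ printed in [1].

### C. Primal-Dual Scaled Gradient Algorithm

Fix an integer $\overline T\ge1$ and a starting point $\mathbf y(0)\succeq\mathbf 0$. For $t=0,\overline T,2\overline T,\dots$, the PDSGA sets

$$
\mathbf y(t+\overline T)=\Big[\mathbf y(t)+\mathbf D(t)\nabla\mathcal L\big(\mathbf y(t);\mathbf h(t+\overline T)\big)\Big]^+, \tag{1}
$$

and it holds $\mathbf y$ constant between updates. The scaling matrix $\mathbf D(t)$ may be any real square matrix determined by $\mathcal F_{t+\overline T}$. As in [1], $\mathbf y_q^*$ denotes the equilibrium of the iteration in state $q$, and we impose the contraction condition [1, (19)].

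- **(A2)** There is a constant $\beta<1$ such that, whenever (1) is applied with $\mathbf h(t+\overline T)=\mathbf h^{(q)}$,

$$
\mathbf y_q^*=\big[\mathbf y_q^*+\mathbf D(t)\nabla\mathcal L(\mathbf y_q^*;\mathbf h^{(q)})\big]^+,
\qquad
\sup_{\mathbf y\succeq\mathbf 0}\big\|\mathbf I+\mathbf D(t)\nabla^2\mathcal L(\mathbf y;\mathbf h^{(q)})\big\|\le\beta .
$$

The moving target is $\mathbf y^*(t)=\mathbf y_q^*$ when $\mathbf h(t)=\mathbf h^{(q)}$. Throughout the paper,

$$
\delta=\max_{q,q'}\|\mathbf y_q^*-\mathbf y_{q'}^*\|,\qquad
p=\min\Big\{1,\frac{\overline T}{\overline N}\Big\},\qquad
\theta=\frac{\beta p}{1-\beta}.
$$

## III. Convergence Behavior Analysis

We first state the inequality on which the analysis rests, and then its two consequences.

### A. Error Propagation over One Update Period

Let $e_n=\|\mathbf y(n\overline T)-\mathbf y^*(n\overline T)\|$ be the error of the $n$th iterate. Let $I_n=0$ if $\mathbf h(t)$ is constant for $n\overline T\le t\le(n+1)\overline T$, and let $I_n=1$ otherwise.

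*Lemma 1 (One-Update Inequality):* Under (A1) and (A2), for every $n\ge0$,

$$
e_{n+1}\le\beta\,(e_n+\delta I_n),\qquad \mathbb E\{I_n\mid\mathcal F_{n\overline T}\}\le p. \tag{2}
$$

*Proof:* See Appendix A. ■

### B. Region Stability

*Definition 1 (Limit Region):* The limit region is $\mathcal Y=\bigcup_{q=1}^Q\{\mathbf y:\|\mathbf y-\mathbf y_q^*\|\le\delta\}$.

*Theorem 1 (Region Stability):* Under (A1) and (A2), if $\delta>0$, then

$$
\liminf_{t\to\infty}\Pr\{\mathbf y(t)\in\mathcal Y\}\ \ge\ 1-\min\{1,\theta\}\ \ge\ 1-\min\left\{1,\frac{\beta\overline T}{(1-\beta)\overline N}\right\}. \tag{3}
$$

*Proof:* See Appendix B. ■

*Remark 1 (Relation to [1, Theorem 1]):* The region and the last bound in (3) are those of [1]. That paper writes a limit and takes its existence for granted; the lower limit requires no such assumption. The condition $\delta>0$ is implicit in its proof, which divides by $\delta$. If $\delta=0$, then $\mathcal Y$ is a single point, which the iterates approach but need not reach.

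### C. Tracking Errors

*Definition 2 (Steady-State EAE and MSE):* For the iterates of (1),

$$
\mathrm{EAE}=\limsup_{n\to\infty}\mathbb E\{e_n\},\qquad \mathrm{MSE}=\limsup_{n\to\infty}\mathbb E\{e_n^2\}.
$$

*Theorem 2 (Bounds on the EAE and the MSE):* Under (A1) and (A2),

$$
\mathrm{EAE}\le\beta\cdot\frac{\delta p}{1-\beta},\qquad
\mathrm{MSE}\le\beta^2\cdot\frac{\delta^2p\,(1+2\theta)}{1-\beta^2}. \tag{4}
$$

Consequently, with $C=\min\{\overline T^2,\,1+2\theta\}$,

$$
\mathrm{EAE}\le\delta\,\frac{\beta\overline T}{(1-\beta)\overline N},\qquad
\mathrm{MSE}\le C\delta^2S,\qquad
S\triangleq\frac{\beta^2\big(2\beta+\overline T(1-\beta)\overline N\big)}{(1-\beta^2)(1-\beta)\overline N^2}. \tag{5}
$$

If the upper limits are instead taken over all slots $t$, for the error $\|\mathbf y(t)-\mathbf y^*(t)\|$, then (4) holds with the leading factors $\beta$ and $\beta^2$ removed.

*Proof:* See Appendix C. ■

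*Remark 2 (Relation to [1, Theorem 2]):* Since $C\le(1+\beta)/(1-\beta)$, (5) gives both order estimates of [1, (24)], with constants independent of $\overline T$ and $\overline N$. Moreover, $C=1$ when $\overline T=1$, and $C\le3$ whenever the bound (3) is nontrivial. For fixed $\beta$ and $\delta$, both errors are $\mathcal O(\overline T/\overline N)$, at the updates and between them.

*Remark 3 (Update Periods Longer than One Slot):* The proof in [1, Appendix B] takes the expectation of $\beta^{N_m}$, where $N_m$ counts the updates in a sojourn, to be $\overline T\beta/(\beta+(1-\beta)\overline N)$. This is correct for $\overline T=1$ but cannot hold in general, since it exceeds one for large $\overline T$. Lemma 1 makes that computation unnecessary and treats all $\overline T$ alike.

## IV. Tightness and Discussions

### A. The Constants in the Error Bounds

The following example places each iterate on the side of its target that is farthest from the next target. Each jump then adds almost the full distance $\delta$ to the error.

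*Proposition 1 (Lower Bounds):* Fix $0<\beta<1$, $\delta>0$, $\overline T\ge1$ and $\overline N\ge2$, and put $r=\frac12\big(1-(1-2/\overline N)^{\overline T}\big)$. For every $\gamma>0$, there is an instance with these parameters that satisfies (A1) and (A2) and has

$$
\mathrm{EAE}\ge\frac{\delta\beta r}{1-\beta}-\gamma,\qquad
\mathrm{MSE}\ge\frac{\delta^2\beta^2r}{1-\beta^2}\Big(1+\frac{2\beta r}{1-\beta}\Big)-\gamma. \tag{6}
$$

The instance has one variable $x\ge0$, no other constraint, a smooth strongly concave utility, scaling $\mathbf D(t)=1$, and a four-state FSMC of the form used in [1].

*Proof:* See Appendix D. ■

For $\overline T=1$ and $\overline N\ge2$ we have $r=p$, so neither bound in (4) can be improved. For general $\overline T$, divide the MSE bound in (6) by $\delta^2S$. As $\gamma\to0$ and then $\beta\to1$, the ratio tends to $(r\overline N)^2$, which tends to $\overline T^2$ as $\overline N\to\infty$.

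Thus $\overline T^2$ is the best constant in (5) that depends on $\overline T$ alone, and no absolute constant can replace $C$. In particular, the inequality $\mathrm{MSE}\le\delta^2S$ at the end of [1, Appendix C] fails for some instances whenever $\overline T\ge2$. The order estimate stated in [1, Theorem 2] holds, as Remark 2 shows.

### B. Scope of the Contraction Condition

We allow general scaling matrices for the following reason. Suppose that $N_c\ge1$ and that $\mathbf D(t)$ has separate primal and dual blocks, as in [1, (17)]. Since $\mathcal L$ is affine in $\boldsymbol\lambda$, the matrix $\mathbf I+\mathbf D(t)\nabla^2\mathcal L$ maps $(\mathbf 0,\mathbf u)$ to a vector whose dual part is again $\mathbf u$. Its norm is therefore at least one, and the contraction condition of [1] cannot hold.

Scaling matrices that couple primal and dual variables, as in [1, Section IV], avoid this obstruction. For example, take $f=-(x-a_q)^2/2$ and $g=b_q-x$ with $a_q>b_q>0$. Then

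$$
\nabla^2\mathcal L=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad \mathbf y_q^*=(b_q,\ a_q-b_q),
$$

and $\mathbf D(t)=-(1-\beta)(\nabla^2\mathcal L)^{-1}$ satisfies (A2).

## V. Conclusions

Under the contraction condition of [1], the region stability and tracking error theorems for the PDSGA follow from the first two moments of a one-update inequality. The channel enters only through a bound on its conditional probability of changing state. The resulting error bounds have explicit constants, which are optimal when the algorithm updates in every slot and $\overline N\ge2$.

## Appendix A
## Proof of *Lemma 1*

The event $I_n=1$ is the union of $\overline T$ events of the form $\mathbf h(t+1)\ne\mathbf h(t)$ with $t\ge n\overline T$. By (A1), each has probability at most $1/\overline N$ given $\mathcal F_{n\overline T}$. Hence $\mathbb E\{I_n\mid\mathcal F_{n\overline T}\}\le p$.

The target does not move if $I_n=0$, and any two targets are within distance $\delta$. By the triangle inequality,

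$$
\|\mathbf y(n\overline T)-\mathbf y^*(t)\|\le e_n+\delta I_n,\qquad n\overline T\le t\le(n+1)\overline T. \tag{7}
$$

Let $q$ be the state at slot $(n+1)\overline T$. By (A2), the map $\mathbf y\mapsto\mathbf y+\mathbf D(n\overline T)\nabla\mathcal L(\mathbf y;\mathbf h^{(q)})$ has a Jacobian of norm at most $\beta$ on the convex set $\mathbf y\succeq\mathbf 0$. It is therefore $\beta$-Lipschitz, by the mean value inequality. Since $[\cdot]^+$ is $1$-Lipschitz, the update (1) is a $\beta$-Lipschitz map that fixes $\mathbf y_q^*$. Thus

$$
e_{n+1}\le\beta\|\mathbf y(n\overline T)-\mathbf y_q^*\|\le\beta(e_n+\delta I_n).
$$

## Appendix B
## Proof of *Theorem 1*

By (2) and induction, $e_n\le\max\{e_0,\beta\delta/(1-\beta)\}$. Since $e_0$ takes finitely many values, the EAE and the MSE are finite. Taking expectations and upper limits in (2) gives

$$
\mathrm{EAE}\le\beta(\mathrm{EAE}+\delta p),\qquad\text{that is,}\qquad \mathrm{EAE}\le\delta\theta. \tag{8}
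$$

Now let $\delta>0$ and $n=\lfloor t/\overline T\rfloor$. If $\mathbf y(t)=\mathbf y(n\overline T)$ lies outside $\mathcal Y$, then $e_n>\delta$. Markov's inequality gives $\limsup_t\Pr\{\mathbf y(t)\notin\mathcal Y\}\le\mathrm{EAE}/\delta\le\theta$, which proves (3).

## Appendix C
## Proof of *Theorem 2*

The EAE bound is (8), whose derivation allows $\delta=0$. Since $I_n^2=I_n$ and $e_n\ge0$ is determined by $\mathcal F_{n\overline T}$,

$$
\mathbb E\{(e_n+\delta I_n)^2\}
=\mathbb E\{e_n^2\}+\mathbb E\{(2\delta e_n+\delta^2)I_n\}
\le\mathbb E\{e_n^2\}+p\big(2\delta\,\mathbb E\{e_n\}+\delta^2\big). \tag{9}
$$

Square the first inequality in (2), take expectations and upper limits, and apply (9) and (8). The result is

$$
\mathrm{MSE}\le\beta^2\big(\mathrm{MSE}+\delta^2p(1+2\theta)\big),
$$

which proves (4).

To obtain (5), write

$$
S=\frac{\beta^2s}{1-\beta^2},\qquad s=\frac{\overline T}{\overline N}+\frac{2\beta}{(1-\beta)\overline N^2}.
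$$

Since $p\le\overline T/\overline N$, the quantity $p(1+2\theta)=p+2\beta p^2/(1-\beta)$ is at most $(1+2\theta)s$ and also at most $\overline T^2s$.

Finally, for $n\overline T\le t<(n+1)\overline T$, (7) bounds the error at slot $t$ by $e_n+\delta I_n$. By (4) and (9), the upper limits of its first two moments are at most

$$
\mathrm{EAE}+\delta p\le\frac{\delta p}{1-\beta}
\qquad\text{and}\qquad
\mathrm{MSE}+\delta^2p(1+2\theta)\le\frac{\delta^2p(1+2\theta)}{1-\beta^2}.
$$

## Appendix D
## Proof of *Proposition 1*

Take one link with states $q=1,\dots,4$ on a cycle and $\varepsilon=1/(2\overline N)$. The sign $\sigma_q=(-1)^q$ flips in each slot with probability $1/\overline N$, independently of the past. Let $J_n$ indicate that the signs at slots $n\overline T$ and $(n+1)\overline T$ differ. Then $\mathbb E\{1-2J_n\mid\mathcal F_{n\overline T}\}=(1-2/\overline N)^{\overline T}$, so $\mathbb E\{J_n\mid\mathcal F_{n\overline T}\}=r$.

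For $\eta>0$, let $\phi(u)=\sqrt{u^2+\eta^2}-\eta$. This function is smooth and even, with $|\phi'|<1$ and

$$
0\le\phi(u)\le|u|,\qquad \phi(u)\ge|u|-\eta,\qquad \phi(u)^2=u^2-2\eta\,\phi(u). \tag{10}
$$

Put $a=\delta/2+\beta\delta/(1-\beta)$ and $y_q^*=a+\sigma_q\delta/2$, and define the utility by

$$
f'(x;\mathbf h^{(q)})=y_q^*-x+\sigma_q\beta\,\phi(x-y_q^*).
$$

Then $f'(y_q^*;\mathbf h^{(q)})=0$ and $\sup_{x\ge0}|1+f''|=\beta$. Hence $f$ is strongly concave, and (A2) holds with $\mathbf D(t)=1$.

Before projection, the update is $x\mapsto y_q^*+\sigma_q\beta\phi(x-y_q^*)$. If $x\in[0,2a]$, then $|x-y_q^*|\le\delta/(1-\beta)$, so the image again lies in $[0,2a]$. Starting from $y(0)=a$, the projection is therefore never active. For $n\ge1$, the iterate equals $a+\sigma(\delta/2+e_n)$, where $\sigma$ is the sign at slot $n\overline T$. It follows that

$$
e_{n+1}=\beta\,\phi(e_n+\delta J_n),\qquad e_n+\delta J_n\le\frac{\delta}{1-\beta}.
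$$

Let $\ell_j=\liminf_n\mathbb E\{e_n^j\}$ for $j=1,2$. By (10),

$$
\ell_1\ge\beta(\ell_1+\delta r-\eta),\qquad
\ell_2\ge\beta^2\Big(\ell_2+2\delta r\ell_1+\delta^2r-\frac{2\eta\delta}{1-\beta}\Big).
$$

Solving for $\ell_1$ and then $\ell_2$, and choosing $\eta$ small enough, gives (6).
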